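# Risk-aware bandits that are linear at every risk level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-aware linear bandits assume that one risk measure of the reward, such as the expectile at a given level, is linear in the action. The level reflects the preferences of the agent, whereas linearity is a property of the environment. We ask which environments are linear at all levels simultaneously. For the risk measures elicited by asymmetric versions of the potential $|z|^q$, we prove that arbitrary reward distributions on a basis of actions extend to such a bandit if and only if $q\le 2$. Equivalently, $L^q$-quantile curves form a convex cone exactly when $q\le2$. The same threshold decides whether a curve determines its distribution. Among potentials with bounded curvature, only those eliciting expectiles have the extension property. Finally, in the resulting nonparametric model, optimism at all expectile levels learns the mean-standard deviation criterion with regret $\tilde O(d\sqrt T)$, although this criterion is neither elicitable nor linear.

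## 1 INTRODUCTION

In a contextual bandit, an agent repeatedly selects an action and observes a random reward. When adverse outcomes matter, it may rank actions by a risk measure instead of the mean. Saux and Maillard (2023) consider risk measures that minimize a convex loss and are linear in the action. Their algorithm LinUCB-CR has regret $\tilde O(d\sqrt T)$ when the loss has bounded curvature, the leading example being the $p$-expectile. Farsang et al. (2022) treat expectiles with general regression classes. Both works assume that the model is correct at the level $p$ chosen by the agent.

It would be a coincidence for an environment to be linear at that level alone, so one would like models that are linear at every level. For quantiles, such models are plentiful: a positive combination of quantile functions is a quantile function, which underlies comonotone random coefficient models (Koenker and Xiao, 2006). For the entropic risk they are scarce, since dividing a cumulant generating function by every integer requires infinite divisibility. For expectiles, the only examples we know of are location-scale models (Newey and Powell, 1987), in which all rewards have the same shape. The argument for quantiles does not carry over, because an increasing function need not be an expectile curve.

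In this work, we determine when linearity at all levels restricts the shapes of the rewards. We study M-quantiles (Breckling and Chambers, 1988) and in particular $L^q$-quantiles (Chen, 1996), whose properties at a fixed level are described by Bellini et al. (2014). Jones (1994) observed that M-quantiles are the quantiles of a transformed distribution. Our question concerns the range of this transformation, whose convexity has to our knowledge not been studied.

**Contributions** We characterize expectile curves by a concavity condition that is preserved under addition (Proposition 1). Our main result shows that $L^q$-quantile curves can be added, and determine their distribution, exactly when $1\le q\le 2$ (Theorem 1). Under bounded curvature, only expectiles can be interpolated (Theorem 2). We then use all levels together to bound the regret for the mean-standard deviation criterion (Theorem 3).

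**Notations** We write $z_+=\max(z,0)$, $\|x\|_P=\sqrt{\langle x,Px\rangle}$, and $\delta_y$ for the Dirac mass at $y$. A distribution is degenerate if it is a Dirac mass. The constant $C$ may change from line to line.

## 2 BANDITS WITH A FAMILY OF RISK MEASURES

### 2.1 Risk Curves

Let $\psi$ be a differentiable, strictly convex potential with $\psi(0)=\psi'(0)=0$. Its version at level $p\in(0,1)$ is $\psi_p(z)=|p-\mathbb 1_{z<0}|\,\psi(z)$. For a measure $\nu$, let
$$A_\nu(\xi)=\int_{y<\xi}|\psi'(y-\xi)|\,\nu(dy),\qquad B_\nu(\xi)=\int_{y>\xi}\psi'(y-\xi)\,\nu(dy).$$
We only consider distributions for which these integrals are finite. The risk measure $\rho_p(\nu)$ elicited by $\psi_p$ is the unique solution $\xi$ of the first order condition
$$(1-p)A_\nu(\xi)=pB_\nu(\xi).\tag{1}$$
We call $p\mapsto\rho_p(\nu)$ the *curve* of $\nu$. Since (1) is unaffected by the total mass of $\nu$, we sometimes use unnormalized finite measures.

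**Power Potentials** For $\psi(z)=|z|^q$ with $q>1$, we set $r=q-1$ and drop the factor $q$:
$$A_\nu(\xi)=\int(\xi-y)_+^r\,\nu(dy),\qquad B_\nu(\xi)=\int(y-\xi)_+^r\,\nu(dy).$$
The distributions considered are those with a finite moment of order $r$, and $\rho_p$ commutes with increasing affine maps. The case $q=2$ gives the expectile $e_p$. For $q=1$, we let $\rho_p$ be the left-continuous quantile.

### 2.2 Linearity at Every Level

A bandit is a map $\Phi$ from a set of actions $\mathcal X\subseteq\mathbb R^d$ to reward distributions. It is *linear at every level* if there are vectors $\theta_p$ such that
$$\rho_p(\Phi(x))=\langle\theta_p,x\rangle\quad\text{for all }x\in\mathcal X,\ p\in(0,1).$$
In the terminology of Saux and Maillard (2023), all the losses $\psi_p(y-\xi)$ are adapted to the same bandit. The distribution may depend on the whole action, not only on a scalar index.

We say that $\psi$ has the *interpolation property* if every convex combination of two curves is a curve. Equivalently, any reward distributions placed at the vertices of the standard simplex extend to a bandit on the simplex that is linear at every level.

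## 3 ANALYSIS OF RISK CURVES

### 3.1 Expectiles

We begin with expectiles, for which the construction is explicit. The proof is in Appendix A.

**Proposition 1 (Expectile Curves).** *Let $Y\sim\nu$ have mean $\mu$. For $s=2p-1\in(-1,1)$, let $R_\nu(s)=\mathbb E|Y-e_p(\nu)|$.*

*(i) We have $e_p(\nu)=\mu+sR_\nu(s)$, and the curve determines $\nu$.*

*(ii) A function $R$ equals $R_\nu$ for some non-degenerate $\nu$ with mean $\mu$ if and only if $R>0$, $1/R$ is concave, and $(1-|s|)R(s)\to0$ as $|s|\to1$.*

*(iii) We have $\operatorname{Var}(Y)=\frac12\int_{-1}^1R_\nu(s)^2\,ds$.*

A weighted harmonic mean of positive concave functions is concave, and $R_\nu=0$ for degenerate $\nu$. Hence expectiles have the interpolation property.

**Example 1 (Two-Point Rewards).** Let $\nu_0,\nu_1$ be the centered distributions on $\{-1,2\}$ and $\{-2,1\}$. Then $R_{\nu_0}(s)=4/(3-s)$ and $R_{\nu_1}(s)=4/(3+s)$, with average $12/(9-s^2)$. The midpoint distribution satisfies $\mathbb E|Y-\xi|=(2+\sqrt{4+\xi^2})/3$ for $|\xi|\le 3/2$. It has mass $2/5$ at each of $\pm3/2$, and density $\frac23(4+y^2)^{-3/2}$ in between. No mixture or coupling of $\nu_0$ and $\nu_1$ produces it.

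### 3.2 Power Potentials

Quantiles and expectiles turn out to be the endpoints of the range in which interpolation is possible.

**Theorem 1 (Threshold for Power Potentials).** *Let $\psi(z)=|z|^q$ with $q\ge1$. The following are equivalent:*

*(i) $q\le2$;*

*(ii) $\psi$ has the interpolation property;*

*(iii) distinct distributions have distinct curves.*

The case $q=1$ is classical, and $q=2$ follows from Proposition 1. Property (iii) for expectiles is due to Newey and Powell (1987). We treat $1<q<2$ in Appendix B and $q>2$ in Appendix C.

**Discussion on the Proof** For $1<q<2$, the density of a distribution at one point depends on its entire curve. We recover it from the identity
$$\int(z-y)^r\,\nu(dy)=\exp\Big(r\int_0^1\log(z-U(v))\,dv\Big),\qquad \operatorname{Im}z>0,$$
where $U$ is the curve of $\nu$ with its levels relabelled. This is the generalized Markov-Krein identity (Cifarelli and Regazzini, 1990; Kerov, 1998) with the sign of the exponent reversed. Our derivation follows the method of Carleman (1922) for Abel equations.

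With the usual sign, every $U$ yields a probability distribution, namely the law of a Dirichlet mean. With ours, the solution can be a signed measure. The main step shows that its density, suitably normalized, is concave along segments of curves (Lemma 5).

**Corollary 1 (Extension from a Basis).** *Let $1\le q\le2$ and let $\nu_1,\dots,\nu_d$ have finite moments of order $q-1$. Exactly one bandit on $\mathbb R_+^d$ is linear at every level and has reward distribution $\nu_i$ at the $i$-th basis vector for each $i$.*

Indeed, we must have $\theta_p=(\rho_p(\nu_i))_{i\le d}$. By Theorem 1 and scaling, $p\mapsto\langle\theta_p,x\rangle$ is the curve of a unique distribution for each $x\in\mathbb R^d_+$.

### 3.3 Potentials with Bounded Curvature

The guarantees of LinUCB-CR require bounded curvature. Within this class, interpolation singles out one family of risk measures.

**Theorem 2 (Bounded Curvature).** *Suppose that $\psi'$ is absolutely continuous and $0<m\le\psi''\le M$ almost everywhere. Then $\psi$ has the interpolation property if and only if $\psi(z)=a z_+^2+b(-z)_+^2$ for some $a,b>0$.*

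These potentials elicit the expectiles, up to a relabelling of levels. For every other one, the proof in Appendix C shows that interpolation already fails between a deterministic reward and a two-point reward.

## 4 OPTIMISM AT ALL LEVELS

Consider the criterion $J(\nu)=\operatorname{mean}(\nu)-\lambda\operatorname{sd}(\nu)$, with $\lambda\in\mathbb R$ and $\operatorname{sd}$ the standard deviation. For $\lambda\ne0$ it is not elicitable, so LinUCB-CR does not apply. Lin et al. (2022) study a contextual mean-variance problem in which each arm has a constant variance.

In a bandit whose expectiles are all linear, Proposition 1 makes the variance a quadratic form of the action. The usual analysis of a regression on all quadratic monomials would pay for order $d^2$ parameters. Estimating the expectiles instead retains the dependence on $d$ of a single level.

**Assumption 1 (Bounded Model).** *Actions lie in the Euclidean unit ball and rewards in $[-1,1]$. For all $p$ and $x\in\mathcal X$, $e_p(\Phi(x))=\langle\theta_p,x\rangle$ with $\theta_p\in\Theta$. The set $\Theta$ is known and compact, $\|\theta\|_2\le\sqrt d$ on $\Theta$, and $|\langle\theta,x\rangle|\le1$ on $\Theta\times\mathcal X$.*

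By Corollary 1, this covers arbitrary distributions on $[-1,1]$ at the vertices of the simplex, with $\Theta=[-1,1]^d$.

At time $t$, the agent observes a compact set $\mathcal X_t\subseteq\mathcal X$, which may depend on the past. It plays $X_t\in\mathcal X_t$ and receives $Y_t\sim\Phi(X_t)$. Its regret is
$$\mathcal R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}J(\Phi(x))-J(\Phi(X_t))\Big).$$
Let $V_t=I_d+\sum_{k<t}X_kX_k^\top$, and let $\mathcal P$ be the set of multiples of $1/(2T^4)$ in $(0,1)$.

> **Algorithm 1: LinUCB at All Levels.** Input: horizon $T$, radius $\beta$. For $t=1,\dots,T$:
> 1. For $p\in\mathcal P$, compute $\hat\theta_{t,p}\in\arg\min_{\theta\in\Theta}\sum_{k<t}\psi_p(Y_k-\langle\theta,X_k\rangle)$, with $\psi(z)=z^2$.
> 2. Let $\mathcal N_t(x)$ be the set of distributions $\nu$ on $[-1,1]$ such that $|e_p(\nu)-\langle\hat\theta_{t,p},x\rangle|\le\beta\|x\|_{V_t^{-1}}/\sqrt{p(1-p)}$ for all $p\in\mathcal P$.
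> 3. Play $X_t\in\arg\max_{x\in\mathcal X_t}\max_{\nu\in\mathcal N_t(x)}J(\nu)$, with $\max\emptyset=-\infty$.

The confidence bands widen at extreme levels, but slowly enough to control the standard deviation.

**Lemma 1 (Stability).** *Let $T\ge3$ and $w\ge1/T$. If two distributions on $[-1,1]$ satisfy $|e_p(\nu)-e_p(\tilde\nu)|\le w/\sqrt{p(1-p)}$ for all $p$, then $|J(\nu)-J(\tilde\nu)|\le C(1+|\lambda|)\,w\log T$, with $C$ universal.*

**Theorem 3 (Regret Upper Bound).** *There are universal constants $C_0,C$ such that, under Assumption 1 and for $T\ge3$, Algorithm 1 with $\beta^2=C_0d\log(dT)$ satisfies, with probability at least $1-1/T$,*
$$\mathcal R_T\le C(1+|\lambda|)\,d\sqrt T\log^2(dT).$$

Both results are proved in Appendix D.

## 5 CONCLUSION

For $L^q$-quantiles with $1\le q\le2$, linearity at every level places no restriction on the reward distributions of a basis of actions, and determines those of all their positive combinations. Interpolation fails for $q>2$, and under bounded curvature it characterizes expectiles.

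We have not classified potentials outside these two families. We also leave open the regret for conditional value-at-risk under Assumption 1, and an efficient implementation of the optimistic step of Algorithm 1.

## A PROOF OF PROPOSITION 1

Let $D(\xi)=\mathbb E|Y-\xi|$, so that $\nu=D''/2$ in the sense of distributions. Equation (1) reads $\xi-\mu=sD(\xi)$, which gives the formula in (i). The degenerate case is immediate, so assume that $\nu$ is non-degenerate.

The curve determines $\mu=e_{1/2}$. It therefore determines $D$ on its range, which is the interior of the convex hull of the support. Elsewhere $D(\xi)=|\xi-\mu|$. This proves (i). From now on, $\mu=0$ and $R=R_\nu$.

**Necessity** Since $D$ is 1-Lipschitz, $a\mapsto a-D(sa)$ is strictly increasing. It vanishes at $R(s)$, so
$$a\ge R(s)\iff D(sa)\le a.\tag{2}$$
Thus, for $b>0$, we have $b\le1/R(s)$ if and only if $\mathbb E|bY-s|\le1$. This condition is convex in $(s,b)$, so $1/R$ is concave. Moreover $(1-s)R(s)=2\mathbb E(Y-e_p)_+\to0$ as $s\to1$, and symmetrically at $-1$.

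**Sufficiency** Given $R$ as in (ii), the set $K=\{(s,b):|s|<1,\ 0\le b\le1/R(s)\}$ is convex. Define
$$D(\xi)=\inf\{a>0:(\xi,1)/a\in K\}.$$
This restriction of the gauge of $K$ is finite and convex. It satisfies $D(\xi)\ge|\xi|$ and $D(\xi)/|\xi|\to1$ at infinity, hence is 1-Lipschitz.

Concavity and positivity of $1/R$ give $1/R(cs)<c/R(s)$ whenever $c>1$ and $|cs|<1$. Therefore $D(sR(s))=R(s)$. The nonnegative, nonincreasing function $D(\xi)-\xi$ thus takes all the values $(1-s)R(s)$, so it tends to $0$ at $+\infty$. Likewise $D(\xi)+\xi\to0$ at $-\infty$.

It follows that $\nu=D''/2$ is a probability measure. Integrating twice gives $2B_\nu(\xi)=D(\xi)-\xi$ and $2A_\nu(\xi)=D(\xi)+\xi$. Hence $\nu$ is centered and $\mathbb E|Y-\xi|=D(\xi)$. Finally, $sR(s)$ solves $\xi=sD(\xi)$, so $R_\nu=R$.

**Variance** Since $\int(|y-\xi|-|\xi|+y\operatorname{sign}\xi)\,d\xi=y^2$ with a nonnegative integrand, the variance is the area of $\{(\xi,a):|\xi|<a<D(\xi)\}$. By (2), the substitution $\xi=sa$ turns this region into $\{|s|<1,\ 0<a<R(s)\}$, with area element $a\,ds\,da$. This gives (iii). ∎

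## B PROOF OF THEOREM 1 FOR $1<q<2$

Here $0<r<1$. Powers and logarithms on the closed upper half-plane have arguments in $[0,\pi]$.

### B.1 Limits and Representation of Curves

**Lemma 2 (Limits of Curves).** *Every curve $m$ satisfies*
$$p|m(p)|^r\to0\ \ (p\to0),\qquad(1-p)|m(p)|^r\to0\ \ (p\to1).\tag{3}$$
*Conversely, a finite pointwise limit of curves that satisfies (3) is a curve.*

**Proof.** As $p\to0$, a curve either stays bounded or tends to $-\infty$. In the second case, $pB_\nu(m(p))=(1-p)A_\nu(m(p))\to0$, while $B_\nu(\xi)\sim|\xi|^r$ at $-\infty$. The other end is symmetric.

Now let the curves of $\nu_n$ converge to $m$. Normalize so that $(1+|y|^r)\nu_n$ has mass one. Along a subsequence, these measures converge weakly on $[-\infty,\infty]$ to $(1+|y|^r)\nu+a\delta_{-\infty}+b\delta_{+\infty}$. Passing to the limit in (1) gives
$$(1-p)\big(A_\nu(m(p))+a\big)=p\big(B_\nu(m(p))+b\big)\le p\,(1+|m(p)|^r).$$
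By (3), $a=0$, and symmetrically $b=0$. Thus $\nu\ne0$ and its curve is $m$. ∎

Relabel the levels by the increasing bijection of $(0,1)$
$$p(v)=\frac{\sin(\pi rv)}{\sin(\pi rv)+\sin(\pi r(1-v))},$$
and write $U_\nu(v)=\rho_{p(v)}(\nu)$. For $\operatorname{Im}z>0$ and nondecreasing $U$ with $\log(1+|U|)$ integrable, define
$$S_\nu(z)=\int(z-y)^r\nu(dy),\qquad S_U(z)=\exp\Big(r\int_0^1\log(z-U(v))\,dv\Big).$$
By (3), $U_\nu$ satisfies this integrability condition.

**Lemma 3 (Representation).** *For every distribution $\nu$, $S_\nu=S_{U_\nu}$.*

**Proof.** We may assume that $\nu$ is non-degenerate. The function $S_\nu$ takes values in the sector $0<\arg<\pi r$. It extends continuously to $\mathbb R$, where
$$S_\nu=A_\nu+e^{i\pi r}B_\nu\ne0.$$
Let $F(\xi)$ be the Lebesgue measure of $\{U_\nu\le\xi\}$. By (1), $p(F)=A_\nu/(A_\nu+B_\nu)$, so $\arg S_\nu=\pi r(1-F)$ on $\mathbb R$.

The bounded harmonic functions $\arg S_\nu$ and $\arg S_{U_\nu}$ thus have the same boundary values, and coincide. Hence $S_\nu/S_{U_\nu}$ is constant. It equals one, since both functions are equivalent to $z^r$ as $z\to i\infty$. ∎

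The curve therefore determines $A_\nu$. It then determines $\nu$, because Tonelli's theorem gives
$$\int_{-\infty}^\xi A_\nu'(u)(\xi-u)^{-r}du=\frac{\pi r}{\sin\pi r}\,\nu((-\infty,\xi)).$$
This proves property (iii) of Theorem 1.

### B.2 Inversion of Regular Functions

Call $U$ *regular* if $U'>0$ on $(0,1)$ and, for some $c>0$, $U(v)+c\cot(\pi v)$ extends to a real-analytic 1-periodic function. Equivalently, $U$ is an orientation-preserving analytic diffeomorphism from $\mathbb R/\mathbb Z$ onto the circle $\mathbb R\cup\{\infty\}$ that sends $0$ to $\infty$. Regularity is preserved by convex combinations and by increasing affine maps.

Let $U$ be regular, let $F=U^{-1}$, and let $F_0$ be the standard Cauchy distribution function. Write
$$S_U(z)=(z+i)^re^{rh(z)},\qquad h(\infty)=0.\tag{4}$$
The bounded harmonic function $\operatorname{Im}h$ has boundary values $\pi(F_0-F)$, which are analytic on $\mathbb R\cup\{\infty\}$. So $h$ extends holomorphically across this circle. Harmonic conjugation is continuous on smooth functions on a circle. Hence, in a smooth family of regular functions, $h$ and its derivatives depend continuously on the parameters, up to the boundary and at $\infty$.

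Define real functions $A_U,B_U$ by $S_U=A_U+e^{i\pi r}B_U$ on $\mathbb R$. Explicitly,
$$A_U=|S_U|\frac{\sin(\pi rF)}{\sin\pi r}>0,\qquad B_U=|S_U|\frac{\sin(\pi r(1-F))}{\sin\pi r}>0.\tag{5}$$
By (4), both $B_U(\xi)$ near $+\infty$ and $A_U(\xi)$ near $-\infty$ equal $|\xi|^{r-1}$ times an analytic function of $1/\xi$.

We use the real-linear functional
$$\Lambda[f]=\operatorname{Re}\Big(i\int_0^{i\infty}f^\circ(z)\,z^{-r-2}dz\Big),\qquad f^\circ(z)=f(z)-f(0)-f'(0)z,$$
where $f'(0)$ is taken along the imaginary axis. Suppose that $f$ is holomorphic near the closed first quadrant, respectively the closed second quadrant, and is $O(1+|z|)$ there. Rotating the contour gives, respectively,
$$\Lambda[f]=-\int_0^\infty\operatorname{Im}f^\circ(u)\,\frac{du}{u^{r+2}},\qquad\Lambda[f]=\int_0^\infty\operatorname{Im}\big(e^{-i\pi r}f^\circ(-u)\big)\frac{du}{u^{r+2}}.\tag{6}$$
Set $n_U(y)=-\frac{r+1}{\pi}\Lambda[S_U(y+\cdot)]$.

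**Lemma 4 (Inversion).** *If $U$ is regular and $n_U\ge0$, then $\nu=n_U(y)\,dy$ is a finite measure with $A_\nu=A_U$, $B_\nu=B_U$ and $U_\nu=U$. Moreover, $A_U'>0>B_U'$ on $\mathbb R$.*

**Proof.** On $\mathbb R$, we have $\operatorname{Im}S_U=B_U\sin\pi r$ and $\operatorname{Im}(e^{-i\pi r}S_U)=-A_U\sin\pi r$. Applying (6) and integrating by parts twice gives
$$n_U(y)=\frac{\sin\pi r}{\pi r}\int_0^\infty B_U''(y+u)\,\frac{du}{u^r}=\frac{\sin\pi r}{\pi r}\int_0^\infty A_U''(y-u)\,\frac{du}{u^r}.\tag{7}$$
We also have the Beta integral
$$\int_\xi^u(y-\xi)^r(u-y)^{-r}dy=\frac{\pi r}{\sin\pi r}(u-\xi).\tag{8}$$
Since $B_U''(u)=O(u^{r-3})$ at $+\infty$, Fubini's theorem yields $B_\nu(\xi)=\int(u-\xi)_+B_U''(u)\,du=B_U(\xi)$. Likewise $A_\nu=A_U$.

The mass of $\nu$ is at most $A_\nu(1)+B_\nu(-1)$. By (5), $U(v)$ solves (1) at level $p(v)$. Finally, Fatou's lemma gives $A_U'(\xi)\ge r\int_{y<\xi}(\xi-y)^{r-1}\nu(dy)$, which is positive because $A_U(\xi)>0$. The same argument applies to $-B_U'$. ∎

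### B.3 Concavity of the Density

**Lemma 5 (Positivity along a Segment).** *Let $U_0,U_1$ be regular with $n_{U_0},n_{U_1}\ge0$, and let $U_t=(1-t)U_0+tU_1$. Suppose that $A_{U_t}$ is nondecreasing and $B_{U_t}$ is nonincreasing for every $t\in[0,1]$. Then $n_{U_t}\ge0$ for every $t\in[0,1]$.*

**Proof.** Fix $v_0\in(0,1)$. It suffices to show that $n_{U_t}(U_t(v_0))\ge0$.

**Normalization** Replace each $U_t$ by $(U_t-U_t(v_0))/U_t'(v_0)$. This preserves the hypotheses and the sign to be determined. The new functions again form a segment, with a different parametrization. We may thus assume that $U_t(v_0)=0$ and $U_t'(v_0)=1$ for all $t$. Let
$$\Sigma_t(z)=\frac{S_{U_t}(z)}{|S_{U_t}(0)|}=\exp\Big(r\int_0^1\big(\log(z-U_t)-\log|U_t|\big)\,dv\Big).$$
Then $\Lambda[\Sigma_t]$ is a negative multiple of $n_{U_t}(0)$, so it is nonpositive at $t=0,1$. We prove that it is convex in $t$.

We drop the index $t$ and use dots for derivatives in $t$. Let $W=1/U$ and $g_w(z)=z/(1-wz)$. Then
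$$\dot W=-\dot U\,W^2,\qquad\ddot W=2\dot U^2W^3.$$
The normalization gives $\dot U=O((v-v_0)^2)$ near $v_0$, and $|\dot U|\le C|U|$ near $0$ and $1$. Hence, uniformly in $t$,
$$|\dot W|+|\ddot W|\le C\min(1,|W|),\qquad\int_0^1\big(|W|^r+|W|^{-1/2}\big)\,dv\le C.\tag{9}$$

**Second Derivative** We have $\partial_t\log\Sigma=-r\int\dot Wg_W\,dv$ and $\partial_wg_w=g_w^2$. Therefore
$$\frac{\ddot\Sigma}{\Sigma}=r^2\Big(\int\dot Wg_W\,dv\Big)^2-r\int\dot W^2g_W^2\,dv-r\int\ddot Wg_W\,dv.$$
Symmetrizing the first term gives
$$\ddot\Sigma=-\frac{r^2}2\iint\big(\dot W(v)-\dot W(v')\big)^2\,\Sigma g_{W(v)}g_{W(v')}\,dv\,dv'-r\int\ddot W\,\Sigma g_W\,dv-r\int\dot W^2E_W\,dv,\tag{10}$$
where $E_w=\Sigma\cdot\big(g_w^2-rg_w\int g_W\,dv\big)$.

**Signs of the Three Terms** For $w\ne0$, let $k(w)=\Lambda[\Sigma g_w]$. Apply (6) in the quadrant that avoids the pole $1/w$. With $c=\sin(\pi r)/|S_U(0)|$, this gives
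$$k(w)=c\int_0^\infty\Big(B_U(0)-\frac{B_U(u)}{1+|w|u}\Big)\frac{du}{u^{r+1}}\qquad(w<0),$$
$$k(w)=-c\int_0^\infty\Big(A_U(0)-\frac{A_U(-u)}{1+wu}\Big)\frac{du}{u^{r+1}}\qquad(w>0).$$
By the monotonicity hypothesis, $wk(w)\le0$. Since $A_U,B_U>0$, the function $k$ decreases on each half-line, and hence on all of $\mathbb R\setminus\{0\}$.

For the first term of (10), the identity $g_wg_{w'}=(g_w-g_{w'})/(w-w')$ gives
$$\Lambda[\Sigma g_wg_{w'}]=\frac{k(w)-k(w')}{w-w'}\le0\qquad(w\ne w').$$

For the second term, $\ddot W$ has the sign of $W$, so $\ddot Wk(W)\le0$.

For the third term, use $z^2g_w'=g_w^2$ and $z^2\Sigma'/\Sigma=rz-r\int g_W\,dv$. These give
$$E_w=z^{r+2}\big(z^{-r}\Sigma g_w\big)'.$$
As $E_w=O(z^2)$, no subtraction occurs in $\Lambda[E_w]$. The function $z^{-r}\Sigma g_w$ tends to $0$ at $0$, and to the real number $-1/(w|S_U(0)|)$ at $i\infty$. Hence $\Lambda[E_w]=0$.

**Exchange of Integrals** Let $\|f\|=\int_0^\infty|f^\circ(i\eta)|\,\eta^{-r-2}d\eta$. At $z=i\eta$, uniformly in $t$,
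$$|g_w|=\frac{\eta}{\sqrt{1+\eta^2w^2}},\qquad|g_w-z|\le\eta\min(1,\eta|w|),\qquad|\Sigma-\Sigma(0)|\le C\min(\eta,\eta^r).$$
Integrating, with Cauchy-Schwarz for the second bound, we get
$$\|\Sigma g_w\|\le C\big(1+|w|^r+|w|^{-1/2}\big),\qquad\|\Sigma g_wg_{w'}\|\le C\big(1+|ww'|^{-1/2}\big).$$
By (9), the integrals in (10) converge absolutely for $\|\cdot\|$, uniformly in $t$. Their integrands are also uniformly $O(\eta)$ near $0$, so the derivative at $0$ passes under them by dominated convergence.

Thus $\Lambda$ commutes with these integrals and with integration in $t$. In particular, $\Lambda[\ddot\Sigma_t]\ge0$. Applying $\Lambda$ to
$$(1-t)\Sigma_0+t\Sigma_1-\Sigma_t=\int_0^1\min(s,t)\big(1-\max(s,t)\big)\,\ddot\Sigma_s\,ds$$
shows that $\Lambda[\Sigma_t]\le(1-t)\Lambda[\Sigma_0]+t\Lambda[\Sigma_1]\le0$. ∎

### B.4 Removing the Monotonicity Hypothesis

**Cauchy Smoothing** Let $Y_0,Y_1$ be bounded, with distributions $\nu_0,\nu_1$. Let $Z$ be standard Cauchy and $\omega$ uniform on $(0,1)$, all independent. For $\tau\ge0$ and $j\in\{0,1\}$, let $U_j^\tau$ be the quantile function of $\tau U_{\nu_j}(\omega)+Z$.

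Its inverse is $\xi\mapsto\int_0^1F_0(\xi-\tau U_{\nu_j}(v))\,dv$. Modulo $1$, this is an analytic diffeomorphism from $\mathbb R\cup\{\infty\}$ onto $\mathbb R/\mathbb Z$, jointly analytic in $\tau$. So the $U_j^\tau$ form a smooth family of regular functions.

Since $r<1$, the residue theorem gives $\mathbb E(z-Z)^r=(z+i)^r$ and $\mathbb E\log(z-Z)=\log(z+i)$. With Lemma 3, these show that the distribution $\nu$ of $\tau Y_j+Z$ satisfies $S_\nu=S_{U_j^\tau}$. By (5), its relabelled curve is $U_j^\tau$.

Its density $f$ satisfies $f''(y)=O(y^{-4})$ and $B_\nu''(\xi)=\int(y-\xi)_+^rf''(y)\,dy$. Hence (7) and (8) give $n_{U_j^\tau}=f>0$.

**Continuity Argument** Let $U_t^\tau=(1-t)U_0^\tau+tU_1^\tau$, and write $A,B$ for the associated functions (5). Let $\mathcal T$ be the set of $\tau\ge0$ such that $A'>0>B'$ on $\mathbb R$ for all $t\in[0,1]$. It contains $0$, since both endpoints are then the Cauchy curve.

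The set $\mathcal T$ is closed. At a limit point the weak inequalities hold, so Lemma 5 gives $n_{U_t^\tau}\ge0$ for all $t$. Lemma 4 then gives the strict inequalities.

The set $\mathcal T$ is also open in $[0,\infty)$. By (4) and (5),
$$(\log A)'(\xi)=\frac{r\xi}{1+\xi^2}+r(\operatorname{Re}h)'(\xi)+\pi r\cot(\pi rF(\xi))\,F'(\xi).$$
Locally uniformly in $(\tau,t)$, the derivatives $(\operatorname{Re}h)'$ and $F'$ are $O(\xi^{-2})$, and $F'/F\sim1/|\xi|$ at $-\infty$. Thus $\sqrt{1+\xi^2}\,(\log A)'(\xi)$ extends to a continuous function of $(\tau,t,\xi)$ with $\xi\in[-\infty,\infty]$. It equals $1-r>0$ at $-\infty$ and $r>0$ at $+\infty$. By compactness, its positivity for all $(t,\xi)$ is an open condition on $\tau$. The argument for $-(\log B)'$ is symmetric.

Hence $\mathcal T=[0,\infty)$. By Lemmas 5 and 4, every $U_t^\tau$ is a relabelled curve. After scaling, every convex combination of the curves of $Y_0+Z/\tau$ and $Y_1+Z/\tau$ is a curve.

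**Conclusion** Let $Y_0,Y_1$ now have finite moments of order $r$. Set $Y_j^n=Y_j\mathbb 1_{|Y_j|\le n}+Z/n$. Then $\mathbb E|Y_j^n-Y_j|^r\to0$, so the functions $A$ and $B$ converge uniformly and the roots of (1) converge.

A convex combination of the curves of $Y_0$ and $Y_1$ is therefore a pointwise limit of curves. It satisfies (3) because both endpoints do. By Lemma 2, it is a curve. ∎

## C PROOFS OF THEOREM 1 FOR $q>2$ AND THEOREM 2

Both failures of interpolation appear at very low levels, where (1) becomes one-sided. Let $\varphi(z)=|\psi'(-z)|\mathbb 1_{z>0}$, so that $A_\mu(\xi)=\int\varphi(\xi-y)\,\mu(dy)$.

**Lemma 6 (One-Sided Reduction).** *Let $\psi$ be a power potential with $q>1$ or have bounded curvature, and suppose that it has the interpolation property. Let $\mu_0,\mu_1$ be finitely supported measures on $[0,\infty)$ with an atom at $0$, so that each $A_{\mu_j}$ is an increasing bijection of $[0,\infty)$. Fix $t\in(0,1)$ and define $A_*$ by either*
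$$A_*^{-1}=(1-t)A_{\mu_0}^{-1}+tA_{\mu_1}^{-1}\qquad\text{or}\qquad A_*^{-1}=tA_{\mu_1}^{-1}.$$
*Then $A_*=A_\mu$ for some locally finite nonnegative measure $\mu$ on $[0,\infty)$.*

**Proof.** For these potentials, $K_n=\psi'(n)\to\infty$, and $\psi'(y-\xi)/\psi'(y)\to1$ as $y\to\infty$. For $s>0$, choose the level with $p/(1-p)=s/K_n$. By (1), the curve of $\mu_j+\delta_n$ at this level tends to $A_{\mu_j}^{-1}(s)$.

Let $\nu_n$ interpolate between $\mu_0+\delta_n$ and $\mu_1+\delta_n$ with weight $t$. In the second case, replace $\mu_0+\delta_n$ by $\delta_0$. The curve of $\nu_n$ is positive and nonconstant, so $\nu_n$ is non-degenerate and supported in $[0,\infty)$. Normalize it by $B_{\nu_n}(0)=K_n$.

The nondecreasing function $K_nA_{\nu_n}/B_{\nu_n}$ takes the value $s$ at a point that tends to $A_*^{-1}(s)$. It therefore converges pointwise to $A_*$.

Since $B_{\nu_n}\le K_n$ on $[0,\infty)$, the masses $\nu_n([0,L])\le A_{\nu_n}(L+1)/\varphi(1)$ are bounded in $n$ for each $L$. Consequently, for $L>\xi\ge0$,
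$$K_n\ge B_{\nu_n}(\xi)\ge\big(K_n-O_L(1)\big)\inf_{y>L}\frac{\psi'(y-\xi)}{\psi'(y)}.$$
Letting $n$ and then $L$ tend to infinity gives $B_{\nu_n}(\xi)/K_n\to1$. Hence $A_{\nu_n}\to A_*$, and any vague limit point $\mu$ of $(\nu_n)$ satisfies $A_\mu=A_*$. ∎

**Failure of Interpolation for $q>2$** Here $r>1$. Suppose that interpolation holds, and apply Lemma 6 with $\mu_0=\delta_0$, $\mu_1=\delta_0+2\delta_1$ and $t=1/2$.

For small $u>0$ and $a\in\{0,1,2\}$, let $\xi_a=1+u-\epsilon_a$ solve $\xi^r+a(\xi-1)_+^r=(1+u)^r$. Then $\epsilon_a=O(u^r)$. With $c=r(1+u)^{r-1}$, expanding both sides gives
$$c\,\epsilon_a+O(u^{2r})=au^r-aru^{r-1}\epsilon_a+O(u^{3r-2}).$$
Since $r>1$, it follows that
$$\xi_a=1+u-\frac{au^r}{c}+\frac{a^2ru^{2r-1}}{c^2}+o(u^{2r-1}),\qquad\frac{\xi_0+\xi_2}2-\xi_1\sim\frac{u^{2r-1}}r.$$
Let $H(\xi)=\xi^r+(\xi-1)_+^r$. We have $A_*=H$ on $[0,1]$, and $A_*((\xi_0+\xi_2)/2)=H(\xi_1)$. Therefore
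$$0<H(\xi)-A_*(\xi)=o\big((\xi-1)^r\big)\quad\text{as }\xi\downarrow1.\tag{11}$$

Let $\mu$ be given by Lemma 6. Then $\mu(\{0\})=\lim_{\xi\downarrow0}A_*(\xi)/\xi^r=1$, and $A_*(1)=1$ forces $\mu((0,1))=0$. By (11),
$$\mu(\{1\})=\lim_{\xi\downarrow1}\frac{A_*(\xi)-\xi^r}{(\xi-1)^r}=1.$$
Thus $A_\mu\ge H$, which contradicts (11).

**Distinct Distributions with the Same Curve** Since $r>1$, we can choose $a$ with $r+1<2a<r(r+1)$. Let $w(y)=(1+y^2)^{-a}$ and
$$n_b=(y^2+b)\,w''+2(r+1)\,y\,w'+r(r+1)\,w.$$
A direct computation gives
$$n_1(y)=\frac{r(r+1)-2a+(2a-r)(2a-r-1)y^2}{(1+y^2)^{a+1}}\ge c\,w(y)$$
for some $c>0$. As $n_b=n_1+(b-1)w''$ and $|w''|\le Cw$, the functions $n_b$ are positive for $b$ near $1$. They are distinct, have the same mass, and have finite moments of order $r$.

Let $f(y)$ be $(y-\xi)_+^r$ or $(\xi-y)_+^r$. We integrate by parts twice; the boundary terms vanish because $2a>r+1$. This gives
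$$\int fn_b\,dy=\int w\,\big[(y^2+b)f''-2(r-1)yf'+r(r-1)f\big]\,dy=(\xi^2+b)\int wf''\,dy.$$
The factor $\xi^2+b$ cancels in (1), so all these distributions have the same curve. This completes the proof of Theorem 1. ∎

**Proof of Theorem 2.** Sufficiency follows from Proposition 1.

For necessity, apply the second case of Lemma 6 with $\mu_1=\delta_0$. For each $t\in(0,1)$, we obtain a measure $\mu$ with $\varphi(\xi/t)=\int\varphi(\xi-y)\,\mu(dy)$. For $u>0$, let
$$G(u)=u^2\int_0^\infty e^{-u\xi}\varphi(\xi)\,d\xi\in[m,M].$$
Taking Laplace transforms shows that $G(tu)/G(u)=t\int e^{-uy}\mu(dy)$, which is nonincreasing in $u$.

If this ratio exceeded one at some $u_0$, then $G(t^ku_0)$ would grow geometrically in $k$. If it were below one, $G(t^{-k}u_0)$ would do so. Both contradict $G\le M$. Hence $G$ is constant, and $\varphi$ is linear on $[0,\infty)$. Reflecting the rewards gives the same conclusion for $\psi'$ on the other half-line. ∎

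## D PROOFS OF LEMMA 1 AND THEOREM 3

**Proof of Lemma 1.** Taking $p=1/2$ shows that the means differ by at most $2w$. Write $R=R_\nu$ and $\tilde R=R_{\tilde\nu}$. By Proposition 1(i),
$$|R(s)-\tilde R(s)|\le\min\Big(2,\frac{4w}{|s|\sqrt{1-s^2}}\Big).\tag{12}$$
Let $I=[-1/2,1/2]$ and $I^c=(-1,1)\setminus I$. By Proposition 1(iii),
$$|\operatorname{sd}(\nu)-\operatorname{sd}(\tilde\nu)|\le\big|\|R\|_{L^2(I)}-\|\tilde R\|_{L^2(I)}\big|+\|R-\tilde R\|_{L^2(I^c)}.$$
By (12), splitting the integral at $1-|s|=T^{-2}$ bounds the last term by $Cw\sqrt{\log T}$.

A positive concave function on $(-1,1)$ varies by a factor at most $3$ on $I$. Hence $\sup_IR\le3\|R\|_{L^2(I)}$, and likewise for $\tilde R$. Unless both functions vanish, the first term equals
$$\frac{\big|\int_I(R-\tilde R)(R+\tilde R)\big|}{\|R\|_{L^2(I)}+\|\tilde R\|_{L^2(I)}}\le3\int_I|R-\tilde R|\le Cw\log T.$$
The last step uses (12) and splits the integral at $|s|=1/T$. ∎

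**Proof of Theorem 3.** We use the covering argument for least squares confidence sets (Russo and Van Roy, 2013), with a variance bound that is uniform in the level.

**Confidence Sets** Fix $p$ and $\theta\in\Theta$, and condition on the past and on $X_k$. Let $e=\langle\theta_p,X_k\rangle$, $\Delta_k=\langle\theta-\theta_p,X_k\rangle$ and $g=\psi_p'(Y_k-e)$. The excess loss is
$$L_k=\psi_p(Y_k-e-\Delta_k)-\psi_p(Y_k-e)=-g\Delta_k+Q,\qquad p(1-p)\Delta_k^2\le Q\le\Delta_k^2\le4.$$
We have $\mathbb Eg=0$, $|g|\le4$ and $\mathbb E|g|=4p(1-p)\,\mathbb E|Y_k-e|\le8p(1-p)$. Therefore
$$\mathbb EL_k^2\le64\,p(1-p)\Delta_k^2+8\,\mathbb EQ\le72\,\mathbb EL_k.$$
Since $|L_k|\le4$ and $e^{-u}\le1-u+u^2$ for $|u|\le1$,
$$\mathbb E\exp(-L_k/144)\le\exp\big(-p(1-p)\Delta_k^2/288\big).$$
By Ville's inequality, with probability at least $1-\delta$, for all $t$,
$$p(1-p)\sum_{k<t}\Delta_k^2\le2\sum_{k<t}L_k+288\log(1/\delta).$$

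Take a union bound over $\mathcal P$ and a $1/T$-net of $\Theta$ with at most $(3\sqrt d\,T)^d$ points. Moving to the nearest net point changes each $L_k$ and each $\Delta_k^2$ by at most $4/T$. At $\theta=\hat\theta_{t,p}$, we have $\sum_{k<t}L_k\le0$ and $\|\theta-\theta_p\|_2^2\le4d$. For $C_0$ large enough, it follows that with probability at least $1-1/T$,
$$p(1-p)\|\hat\theta_{t,p}-\theta_p\|_{V_t}^2\le\beta^2\quad\text{for all }t\le T,\ p\in\mathcal P.$$
On this event, $\Phi(x)\in\mathcal N_t(x)$ for all $t$ and $x$.

**Bounding the Regret** Let $\tilde\nu_t\in\mathcal N_t(X_t)$ be the optimistic distribution. The regret at time $t$ is at most $J(\tilde\nu_t)-J(\Phi(X_t))$. On $\mathcal P$, the two curves differ by at most $2\beta\|X_t\|_{V_t^{-1}}/\sqrt{p(1-p)}$.

We extend this bound to all levels. By (1), the expectile curve of a distribution on $[-1,1]$ is $2T^2$-Lipschitz on $[T^{-2},1-T^{-2}]$. On this interval, we round $p$ to the grid towards $1/2$. Outside it, the curves differ by at most $2\le(2/T)/\sqrt{p(1-p)}$. Hence Lemma 1 applies with $w=2\beta\|X_t\|_{V_t^{-1}}+2/T$.

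Finally, the elliptic potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_{t\le T}\|X_t\|^2_{V_t^{-1}}\le2d\log(1+T/d)$. By Cauchy-Schwarz,
$$\mathcal R_T\le C(1+|\lambda|)\log T\,\Big(\beta\sqrt{2dT\log(1+T/d)}+1\Big),$$
which is the stated bound. ∎
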